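# Integer Actions, Stationary Errors: Closed-Loop Guarantees for Rounding Inventory Policies under Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Differentiable inventory policies propose fractional production quantities, which must be rounded without violating shared capacities or material balances. Existing guarantees for these policies cover a single rounding step, and the gradients used in training are biased. We bound the cost of rounding over the whole horizon in acyclic networks with exogenous demand, backorders and linear costs. **Methodology/results:** We construct randomized integer mappings that keep their error in a fixed distribution. Suppose that one unit of any item uses at most $\Delta$ resource units in total. Given $3\Delta$ extra units of each resource, every fractional policy then has a feasible integer counterpart. Its additional cost per period is that of $O(H\log N)$ units of each item, where $H$ is the number of echelons and $N$ bounds the item count, lead times and material coefficients. The bound does not depend on the horizon, the utilization or the demand process. If the capacity polytope is integral, a second mapping needs no extra capacity, and under standard regularity conditions the true cost of the integer policy has an exactly unbiased pathwise gradient. For single-echelon systems with polymatroid capacities, the loss is at most an absolute constant number of units per item. **Managerial implications:** Under these conditions, a policy can be trained on fractional quantities and executed in whole units at a bounded additive cost.

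## 1. Introduction

Differentiable simulation has become a practical way to train inventory policies (Madeka et al. 2022, Alvo et al. 2023). Helm et al. (2026) extend it to production networks with interdependent hard constraints. Their policy projects a target onto the relaxed feasible set, rounds the result, and treats the rounding as the identity during backpropagation. They prove that each rounded action is close to the exact integer projection.

That guarantee leaves two questions open. The first is how much rounding costs over a long horizon, since its errors accumulate in inventory. The second is whether biased gradients are an unavoidable price of integer actions. Their experiments show that both matter. Replacing their mapping by flooring raises costs by 12–36% across their four main ASML instances, whereas training without any rounding performs about as well as training with it.

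Two items on a machine of capacity one illustrate the difficulty. Suppose the relaxed policy requests half a unit of each in every period. A deterministic rule that sees only this request never produces one of the items. Independent randomized rounding lets inventories drift by order $\sqrt t$. Flooring each item's cumulative production removes the drift, but it requests both units in the same period.

We give the mapping a memory. It carries an error vector $e$, rounds a request $x$ to $y$, and updates the error to $e+y-x$. We design the rounding so that this update preserves the distribution of $e$ for every request. Cumulative integer production then behaves like cumulative fractional production plus noise whose law does not depend on the policy. The expected integer cost becomes a smoothed version of the fractional cost, which answers both questions.

Our contributions are the following.

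- **A mapping for arbitrary constraint matrices.** It keeps the error exactly Gaussian, with variance $O(\log(n/\delta))$ per item, and changes each resource load by at most $2\Delta$. Its output is integer with probability at least $1-\delta$ (Theorem 1).
- **A characterization of exact mappings.** A mapping that is always integer and feasible and preserves an integrable error law exists if and only if the capacity polytope is integral. For polymatroids, the error coordinates can be independent with variance bounded by an absolute constant (Theorem 2).
- **Closed-loop guarantees.** For networks with acyclic bills of materials, lead times and exogenous demand, we obtain integer policies that are always feasible. Their cost is captured by a differentiable objective. The match is exact for integral capacity polytopes, and holds to any chosen accuracy for general capacities enlarged by $3\Delta$ (Theorem 3).

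## 2. Literature

We draw on three streams: gradient estimation for discrete decisions, online rounding, and discrepancy theory.

### 2.1. Gradients for Discrete Decisions

Böttcher et al. (2023) and Helm et al. (2026) use the straight-through estimator of Bengio et al. (2013), while Alvo et al. (2023) round only at deployment. He and Wu (2026) construct pathwise estimators for discrete variables that are unbiased for low-degree polynomials. For unconstrained quantization, uniform dither turns rounding into additive noise (Schuchman 1964), and Agustsson and Theis (2020) use this to train compression models. We seek the same effect for sequential decisions coupled by hard constraints.

### 2.2. Online Rounding

Keeping cumulative rounding errors small is the subject of the chairman assignment problem (Tijdeman 1980), fluid tracking in switches (Rosenblum et al. 2004), and cup games (Kuszmaul 2020, Arndt et al. 2026). Adler et al. (2005) show that greedy rounding to the vertices of a polytope has bounded error, with a constant that depends on the polytope. These results bound the error but do not fix its law.

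Cembrano et al. (2025) study one shared resource and require each request to be rounded up or down. They prove that the best worst-case error for $n$ items is $(n-1)/2$. Theorem 2(c) shows that the mean-square error per item can nevertheless be constant, and for every polymatroid.

### 2.3. Discrepancy Theory

Our single-period moves are those of Beck and Fiala (1981), randomized as in Lovett and Meka (2015) and Bansal (2019). The closest earlier idea is the fixed-point walk of Liu et al. (2022), which signs a fixed sequence of vectors while preserving a Gaussian law. Alweiss et al. (2021), Kulkarni et al. (2024), Aden-Ali (2026), and Altschuler and Tikhomirov (2026) give further online balancing algorithms. Treating items and resources as coordinates in such algorithms controls resource loads only in probability, with a margin that grows with the number of resources.

The reflection in Theorem 1 is related to the representation of a Brownian martingale with bounded volatility as an average of two Gaussians (Eldan 2016; Song 2026, Lemma 2.4). We sample such a representation conditionally on one of the two Gaussians. Theorem 2 uses the binary-digit reduction of Lovász et al. (1986).

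### 2.4. Research Gap

To our knowledge, no earlier method combines a sure, size-independent bound on resource loads with logarithmic cumulative error for general constraint matrices. We also know of no exactly unbiased pathwise gradient for integer policies under shared capacity and material constraints.

## 3. Preliminaries

### 3.1. Problem Setting

We use the network model of Helm et al. (2026), written in cumulative quantities. There are $n$ items, divided into components and end items. Releasing one unit of item $j$ consumes $A_{ij}\in\mathbb N_0$ units of component $i$, and the unit arrives $\tau_j\ge1$ periods later. The bill of materials (BOM) is acyclic, and the rows of $A$ for end items are zero. The release $x_t$ is chosen before the demand of period $t$ is observed. It must lie in
$$P(k)=\{x\ge0: Cx\le k\},$$
where $C$ and $k$ are nonnegative and integer.

Write $X_t=x_1+\dots+x_t$, with $X_t=0$ for $t\le0$. Let $o_{i,t}$ be the net stock that item $i$ would have at the end of period $t$ if nothing were released. Actual net stock is
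$$I_{i,t}(X)=o_{i,t}+X_{i,t-\tau_i}-\sum_jA_{ij}X_{j,t}.$$
The material constraints require $I_{i,t}\ge0$ for components. With nonnegative holding and backorder rates $h_i$ and $p_i$, the period cost is
$$c_t(X)=\sum_{i\text{ component}}h_iI_{i,t}+\sum_{i\text{ end item}}\big(h_iI_{i,t}^++p_iI_{i,t}^-\big).$$
We use this formula for infeasible plans as well.

**Assumptions.** (i) The initial state, demands and observed features are exogenous. (ii) Initial stocks, pipeline orders and demands are integer with finite means. Components have nonnegative initial stock and no external demand. Demand may be nonstationary and arbitrarily dependent across items and periods.

**Objective.** A *relaxed policy* $\pi$ chooses real releases nonanticipatively and satisfies both types of constraint. An *integer policy* also chooses integer releases, and may randomize. The cost of a policy is $J(\pi)=T^{-1}\sum_{t=1}^T\mathbb E\,c_t(X)$. The two optimal values satisfy $\mathrm{OPT}^{\rm rel}(k)\le\mathrm{OPT}^{\rm int}(k)$.

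Our bounds use the following parameters.

- $\Delta$ is the largest column sum of $C$.
- $\mathrm{lev}(j)$ is the number of arcs on a longest BOM path ending at $j$, and $H=1+\max_j\mathrm{lev}(j)$.
- $N=\max\{2,\ n,\ \max_i\tau_i,\ \max_i\sum_jA_{ij}\}$.
- $\Lambda=\sum_i\max(h_i,p_i)+\sum_{i,j}h_iA_{ij}$, with $p_i=0$ for components.

The quantity $\Lambda$ bounds the cost of shifting the cumulative production of every item by one unit:
$$\sup_{i,u}\mathbb E|X_{i,u}-X'_{i,u}|\le w\quad\Longrightarrow\quad\mathbb E|c_t(X)-c_t(X')|\le w\Lambda.\tag{1}$$

### 3.2. Stationary Mappings

**Definition 1.** Let $\varphi$ be a probability law on $\mathbb R^n$. A *$\varphi$-stationary mapping* on $P$ is a randomized map $(x,e)\mapsto y$ such that, for each fixed $x\in P$,
$$e\sim\varphi\quad\Longrightarrow\quad e+y-x\sim\varphi .$$
It is *exact* if, in addition, $y\in P\cap\mathbb Z^n$ almost surely.

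We run the relaxed policy on its own fractional copy of the system, fed with the real demand. We draw $e_0\sim\varphi$, map $(x_t,e_{t-1})$ to $y_t$, and set $e_t=e_{t-1}+y_t-x_t$. By Assumption (i), the requests do not depend on the randomness of the mapping. Conditionally on the entire exogenous path and the requests,
$$\sum_{u\le t}y_u=X_t+e_t-e_0,\qquad e_t\sim\varphi\quad\text{for all }t.\tag{2}$$
If $\varphi$ is integrable, the mapping is also unbiased: $y_t$ has conditional mean $x_t$.

## 4. Integer Mappings with Stationary Error

We first describe a mapping for general constraints and then state its guarantees together with those of the exact mappings. All proofs are in the Appendix.

### 4.1. The Bridge Mapping

The mapping moves a point $y$ from $x$ toward an integer point of the box $B_x=[\lfloor x\rfloor,\lceil x\rceil]$. A *rule* specifies a polytope $K\subseteq B_x$, a subspace $S(y)$ of permitted directions, and a rank $\rho(y)$ that measures the remaining work.

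**Matrix rule.** Let $K=B_x$, and let $\rho(y)$ count the fractional coordinates of $y$. Call a row of $C$ *heavy* if its absolute entries on these coordinates sum to more than $2\Delta$. Let $S(y)$ consist of the vectors that are supported on the fractional coordinates and orthogonal to all heavy rows. Set $\ell=1$.

**Face rule.** Call $P$ *$\ell$-local* if, for every $x\in P$, the polytope $P\cap B_x$ has integer vertices and adjacent vertices differ in at most $\ell$ coordinates. Integral polymatroids, for example, are $2$-local. Let $K=P\cap B_x$. Let $S(y)$ be the direction space of the smallest face of $K$ containing $y$, and let $\rho(y)=\dim S(y)$.

Fix $\delta\in(0,\frac12]$, and put
$$M=\lceil16\log(n/\delta)\rceil,\qquad\sigma^2=3\ell(M+1).$$
Given $(x,e)$, the mapping proceeds as follows.

1. Draw independent $g_1,\dots,g_{M+1}\sim\mathcal N(0,12\ell I)$, conditioned on $\sum_rg_r=-2e$. Set $y=x$.
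2. In each round $r=1,\dots,M$, set $\rho_0=\rho(y)$. Repeat the following step while $\rho(y)>\rho_0/2$, at most $\lceil\rho_0/8\rceil$ times.
   - Let $\Pi$ be the orthogonal projector onto the part of $S(y)$ orthogonal to the directions already used in this round. Let $u$ be a longest column of $\Pi$, normalized to unit length.
   - Run a Brownian bridge $W$ from $0$ to $\langle g_r,u\rangle$ over the time interval $[0,12\ell]$. Stop when $y+Wu$ reaches an end of the chord $K\cap(y+\mathbb Ru)$ or time runs out. With $d$ the stopped value, replace $y$ by $y+du$.
3. Return $y$.

The conditioning pulls the walk against the accumulated error. The bridge need not be simulated, because $d$ has only three possible values, whose probabilities are given by the method of images. The mapping takes $O(n\log(n/\delta))$ steps. Each consists of a projection, a chord computation and one such scalar draw.

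### 4.2. Theoretical Guarantees

**Theorem 1 (Gaussian error under hard constraints).** *Under either rule, the bridge mapping is $\mathcal N(0,\sigma^2I)$-stationary. For every $x$ and every $e$, its output lies in $B_x$ and is integer with probability at least $1-\delta$. Moreover:*

*(a) Under the matrix rule, $\|C(y-x)\|_\infty\le2\Delta$ always. This holds for any real matrix $C$ with absolute column sums at most $\Delta$.*

*(b) Under the face rule for an $\ell$-local $P$, $y\in P$ always.*

A positive $\delta$ is unavoidable for Gaussian errors, since steps of exactly $\pm\frac12$ cannot preserve a Gaussian law (Liu et al. 2022). Other laws allow $\delta=0$.

**Theorem 2 (Exact mappings).** *Let $P=P(k)$ be bounded.*

*(a) An exact stationary mapping with an integrable law exists if and only if $P$ has integer vertices. In that case, $\varphi$ can be chosen to depend only on $C$ and to have a density with bounded support.*

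*(b) Suppose each item uses one unit of one resource, and at most $q$ items share a resource. Then the law in (a) satisfies $|e_i|\le q/2$ and $\operatorname{Var}(e_i)\le q/12$.*

*(c) There is a single symmetric density on $\mathbb R$, with finite variance $\sigma_0^2$, whose $n$-fold product admits an exact stationary mapping on every integral polymatroid $P$, for every $n$.*

Part (b) covers the capacity structures in all cost experiments of Helm et al. (2026). Their ASML network has $q=3$, so the error variance is at most $1/4$. Part (c) includes hierarchies of capacities, where $C$ is binary and its rows have nested or disjoint supports. Theorem 2 is an existence result and makes no claim about running time.

The next result explains two features of these theorems. The law in Theorem 2(c) must have unbounded support. Also, without extra capacity, unbiased rounding can have polynomially large error even when $\Delta=2$.

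**Proposition 1 (Limits of unbiased rounding).** *Consider any online procedure that, on every fixed request sequence in $P$, returns $y_t\in P\cap\mathbb Z^n$ with $\mathbb Ey_t=x_t$. Let $E_t=\sum_{u\le t}(y_u-x_u)$.*

*(a) If $q$ items share one unit of capacity, some sequence gives $\|E_t\|_\infty\ge(q-1)/4$ with positive probability.*

*(b) If $P$ is the matching polytope of the complete bipartite graph with $n=d^2$ edges, $d\ge2$, some sequence gives $n^{-1}\mathbb E\|E_t\|_2^2\ge\sqrt n/128$.*

Part (a) is a simple version of the splitting argument of Cembrano et al. (2025).

## 5. Production–Inventory Planning in General Networks

A stationary mapping handles capacities. To handle materials, we let downstream production trail upstream production by a few units. For an integer $\beta\ge1$, define the offsets
$$s_i=(2\,\mathrm{lev}(i)+1)\beta .$$
Draw $U$ uniformly from $[0,1)^n$, once and independently of everything else. The *cumulative plan* is
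$$R_t=\big(\lfloor X_t+e_t+U\rfloor-s\big)^+,\qquad t\ge0.$$

Let $Z_t$ be actual cumulative production, with $Z_t=0$ for $t\le0$. In period $t$, the integer policy $\hat\pi$ sets the targets
$$\min\big\{R_{j,t}-Z_{j,t-1},\ \lfloor y_{j,t}\rfloor+a_{j,t}\big\},\qquad j=1,\dots,n.\tag{3}$$
It then visits the items in any order and releases as much of each target as the remaining materials allow. The term $a_{j,t}$ is a catch-up allowance. In case (a) below, it equals one if $j\equiv t\pmod n$ and zero otherwise. In the other cases it is zero. The policy starts from the same initial state as $\pi$.

For training, draw a single independent $e\sim\varphi$. Put $X^e_t=(X_t+e-s)^+$ for $t\ge1$ and $X_t^e=0$ otherwise, and define
$$J_\varphi(\pi)=\frac1T\sum_{t=1}^T\mathbb E\,c_t(X^e).$$
Evaluating this objective requires no rounding.

**Theorem 3 (Closed-loop guarantee).** *Let Assumptions (i)–(ii) hold and let $\varepsilon\in(0,\frac12]$. In each case below, $\varphi$ and $\beta$ can be chosen so that the following holds for every relaxed policy $\pi$ with capacities $k$. The integer policy $\hat\pi$ satisfies all material constraints and the stated capacities almost surely, and*
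$$|J(\hat\pi)-J_\varphi(\pi)|\le\varepsilon\Lambda,\qquad|J_\varphi(\pi)-J(\pi)|\le2H\beta\Lambda .$$

| Case | Capacity structure | Capacities used by $\hat\pi$ | Offset $\beta$ |
|---|---|---|---|
| (a) | arbitrary | $k+3\Delta\mathbf 1$ | $O(\log(N/\varepsilon))$ |
| (b) | $P(k)$ is $\ell$-local | $k$ | $O(\sqrt\ell\,\log(NT/\varepsilon))$ |
| (c) | $P(k)$ is bounded and integral | $k$ | depends only on $C$ |

*The implied constants are absolute. In case (c), $J(\hat\pi)=J_\varphi(\pi)$ exactly, and $\beta=\lceil q/2\rceil+1$ suffices in the setting of Theorem 2(b).*

The theorem requires no stability or continuity of $\pi$. It therefore applies to any neural policy followed by a projection onto the relaxed feasible set. Some extra capacity is needed to track a general polytope, because repeated requests at a fractional vertex drift linearly away from every feasible integer plan.

**Corollary 1 (Training and integrality gap).** *Adopt any case of Theorem 3, and let $k'$ be the capacities used by $\hat\pi$.*

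*(a) If $\pi$ is within $\zeta$ of minimizing $J_\varphi$ over relaxed policies, then*
$$\mathrm{OPT}^{\rm int}(k')\le J(\hat\pi)\le\mathrm{OPT}^{\rm rel}(k)+(2H\beta+\varepsilon)\Lambda+\zeta .$$

*(b) Let $\pi_\theta$ be a parameterized relaxed policy. Suppose its trajectory is Lipschitz near $\theta$ with an integrable constant, and almost surely differentiable at $\theta$. Then*
$$\nabla_\theta J_\varphi(\pi_\theta)=\mathbb E\Big[\frac1T\sum_t\nabla_\theta\,c_t(X^e)\Big].$$
*In case (c), this is the gradient of the true cost $J(\hat\pi_\theta)$ of the integer policy.*

Without material constraints no offsets are needed, and the loss is of second order.

**Corollary 2 (Single echelon).** *Let $A=0$ and let $P(k)$ be an integral polymatroid. Suppose that, given the information available at any decision $t$, the total demand for item $i$ in periods $t,\dots,t+\tau_i$ takes no value with probability above $\mu_i$. Then*
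$$\mathrm{OPT}^{\rm int}(k)-\mathrm{OPT}^{\rm rel}(k)\le2\sigma_0^2\sum_i(h_i+p_i)\mu_i .$$

One may always take $\mu_i=1$. For Poisson lead-time demand that is independent of the past, $\mu_i$ is of the order of the inverse standard deviation. The gap per item then vanishes as volumes grow, uniformly in the horizon, the utilization and the number of items.

## 6. Conclusion

Rounding with a stationary error makes the integer system behave like the fractional system plus policy-independent noise. For arbitrary capacities, this gives an additive cost bound that is logarithmic in the number of items at fixed depth and independent of the horizon, using $3\Delta$ extra units per resource. For integral capacity polytopes, it gives exactly unbiased pathwise gradients together with hard feasibility.

For managers, the results support planning in fractional quantities against slightly reduced capacities, and executing the plan with a rule that remembers its errors. The bounds are additive, so they say little about items whose optimal stock is only a few units. The capacity reserve can also be costly when slack is comparable to $\Delta$.

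We have not optimized the constants or tested the mappings numerically, and we do not show that gradient descent finds the best relaxed policy. The main open question is whether constant error per item is possible for every constraint matrix with $O(\Delta)$ extra capacity.

## Appendix. Proofs

### Proof of Theorem 1

Both rules have the following properties.

- **(R1)** $\dim S(y)\ge\rho(y)/2$, and $S(y)$ is supported on at most $\ell\rho(y)$ coordinates. Also $\rho(y)\le n$, and $y$ is integer if $\rho(y)=0$.
- **(R2)** For nonzero $u\in S(y)$, the point $y$ is interior to the chord $K\cap(y+\mathbb Ru)$. The rank is at most $\rho(y)$ on the chord and strictly smaller at its ends.

For the matrix rule, the absolute entries of the fractional columns sum to at most $\Delta\rho(y)$, so at most $\rho(y)/2$ rows are heavy. At an end of the chord, another coordinate becomes integer. For the face rule, $S(y)$ is spanned by $\rho(y)$ edge directions, each with at most $\ell$ nonzero entries. The ends of the chord lie in proper subfaces.

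*Step 1: feasibility.* The walk stays in $K$, which proves (b). Under the matrix rule, integer coordinates never move. A row therefore keeps its value until it first ceases to be heavy. After that, only the coordinates that are still fractional can move, each within an interval of length one. The row changes by at most $2\Delta$, which proves (a).

*Step 2: stationarity.* Let $e\sim\mathcal N(0,\sigma^2I)$. Since $4\sigma^2=12\ell(M+1)$, the vectors $g_r$ are unconditionally independent with law $\mathcal N(0,12\ell I)$.

Define the history before a step of round $r$ to consist of $g_1,\dots,g_{r-1}$ and all earlier bridges, including their endpoints. The history determines whether the step is taken and its direction $u$. The directions within a round are orthogonal. By induction, given the history, the component of $g_r$ orthogonal to the directions already used is a centered isotropic Gaussian of variance $12\ell$ on that subspace.

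Given the history, the endpoint $\langle g_r,u\rangle$ thus has law $\mathcal N(0,12\ell)$, and $W$ is a Brownian motion. Reflecting $W$ at the stopping time gives another Brownian motion, whose endpoint is $2d-\langle g_r,u\rangle$. Hence
$$\langle g_r,u\rangle-2d\sim\mathcal N(0,12\ell)\quad\text{given the history.}\tag{4}$$

Let $u_j,d_j$ be the directions and displacements in round $r$, and set $g_r'=g_r-2\sum_jd_ju_j$. We claim that, given the history after $j$ steps, the component of $g'_r$ orthogonal to $u_1,\dots,u_j$ is a centered isotropic Gaussian of variance $12\ell$ on that subspace.

If the round ends after step $j$, this component equals that of $g_r$, so the claim holds. Otherwise, its coordinate along $u_{j+1}$ has law (4) and is determined by the history after step $j+1$. Given that longer history, the remaining component is Gaussian by backward induction, on a subspace already determined by the shorter history. The two parts are therefore conditionally independent, which proves the claim.

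Taking $j=0$ shows that $g'_r\sim\mathcal N(0,12\ell I)$ independently of $g'_1,\dots,g'_{r-1}$. With $g'_{M+1}=g_{M+1}$, we obtain
$$e+y-x=-\tfrac12\sum_rg'_r\sim\mathcal N(0,\sigma^2I).$$

*Step 3: integrality.* Now fix any $e$. When a step is taken, fewer than $\rho_0/8$ directions have been used and $\dim S(y)>\rho_0/4$. Thus $\Pi$ has trace greater than $\rho_0/8$ and is supported on at most $\ell\rho_0$ coordinates. If column $i$ is longest, then $u_i^2=\Pi_{ii}>1/(8\ell)$. The chord lies in a unit box, so its length is at most $\sqrt{8\ell}$.

For $r\le M$, the vector $g_r$ given $e,g_1,\dots,g_{r-1}$ is an isotropic Gaussian with variance
$$12\ell\Big(1-\frac1{M+2-r}\Big)\ge6\ell .$$
The same variance applies to $\langle g_r,u\rangle$ given $e$ and the history. The bridge can avoid both ends of the chord only if its endpoint lies between them. Whatever the conditional mean, this has probability at most $\sqrt{8\ell/(12\pi\ell)}<\frac12$. By (R2), each step therefore lowers the rank with conditional probability at least $\frac12$.

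Call such steps successes, and also count as successes any steps omitted because the rank has already halved. The expected number of successes is at least $\lceil\rho_0/8\rceil/2$. The drop in rank is at least the number of successes, since halving is a drop of at least $\lceil\rho_0/2\rceil$. Each round thus multiplies the expected rank by at most $15/16$. After $M$ rounds, the rank is positive with probability at most $n(15/16)^M\le\delta$. ∎

### Proof of Theorem 2

Let $V=P\cap\mathbb Z^n$, and let $V_m$ be the set of sums of $m$ elements of $V$, with repetition allowed. Say that a law $\psi$ *resolves midpoints* if, for all $m$ and all $a,b\in V_m$, there is a coupling $(f,f')$ of $\psi$ with itself such that
$$\tfrac12(a+b)+f'-f\in V_m\quad\text{almost surely.}$$

**Lemma 1.** *Let $\psi$ be integrable and resolve midpoints. Let $\varphi$ be the law of $\sum_{j\ge0}2^{-j}f_j$ for independent $f_j\sim\psi$. Then an exact $\varphi$-stationary mapping exists on $\operatorname{conv}V$.*

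*Proof.* First let $x\in2^{-J}V_{2^J}$ for some $J$, and set $y_J=x$. For $j=J-1,\dots,0$, the point $2^jy_{j+1}$ is a midpoint of two elements of $V_{2^j}$. Use the corresponding coupling to draw $f_j'$ given $f_j$, and put
$$y_j=y_{j+1}+2^{-j}(f'_j-f_j)\in2^{-j}V_{2^j}.$$
Set $f'_j=f_j$ for $j\ge J$. Given all variables with larger index, $f_j$ has law $\psi$, and hence so does $f'_j$. The $f'_j$ are therefore independent. The sums $e=\sum2^{-j}f_j$ and $e'=\sum2^{-j}f'_j$ both have law $\varphi$, and $x+e'-e=y_0\in V$.

Such points $x$ are dense in $\operatorname{conv}V$. The couplings of $\varphi$ with itself form a weakly compact set, and the condition $x+e'-e\in V$ is closed. A suitable coupling therefore exists for every $x$. The set of suitable couplings is compact and has a closed graph in $x$, so one can be selected measurably. Drawing $e'$ given $e$ defines the mapping. ∎

*Parts (a) and (b).* An exact mapping with an integrable law satisfies $x=\mathbb Ey\in\operatorname{conv}V$ for every $x\in P$. So $P$ must be integral.

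Conversely, let $P$ be integral. Every integer vector in the kernel of $[C\ I]$ is a sum of elements of a finite set, the Graver basis, that lie in the same closed orthant as the vector (Graver 1975). Let $\mathcal G$ contain the item parts of the basis elements, one from each pair $\pm v$.

Write $a=\sum_la_l$ and $b=\sum_lb_l$ with $a_l,b_l\in V$. Decompose each difference $b_l-a_l$, together with its change in slack, in this way. Adding any subset of its terms to $a_l$ gives a point of $V$, because all quantities and slacks stay between those of $a_l$ and $b_l$. Summing over all terms $v$, we get
$$\tfrac12(a+b)+\tfrac12\sum\pm v\in V_m\quad\text{for every choice of signs.}$$
Choose signs that cancel repeated terms in pairs. The statement then holds with the sum taken over some subset $\mathcal G'\subseteq\mathcal G$.

Let $\psi$ be the law of $\frac14\sum_{v\in\mathcal G}\epsilon_vv$, with independent uniform signs $\epsilon_v$. Reversing the signs indexed by $\mathcal G'$ preserves $\psi$ and changes the sum by $-\frac12\sum_{v\in\mathcal G'}\epsilon_vv$. So $\psi$ resolves midpoints.

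Lemma 1 now gives the law of $\sum_{v\in\mathcal G}U_vv$, with independent $U_v$ uniform on $[-\frac12,\frac12]$. This law, a box spline, has bounded support. It has a density because $\mathcal G$ contains the unit vectors $\mathbf 1_i$, up to sign.

In the setting of (b), $\mathcal G$ consists of the vectors $\mathbf 1_i$ and the differences $\mathbf 1_i-\mathbf 1_j$ for items sharing a resource. Each coordinate of $e$ is then a sum of at most $q$ independent uniform variables, which gives both bounds.

*Part (c), Step 1: a slowly varying density.* We construct a positive, bounded, symmetric density $\omega$ with finite variance such that
$$|\omega^{(r)}|\le2^r\omega\qquad\text{for all }r\ge0.\tag{5}$$
Let $\chi(x)=(\sin x/x)^6$, $w(x)=(1+x^2)^{-2}$ and $\omega_0=\chi*w$. The identity $\sin x/x=\int_0^1\cos(tx)\,dt$ and integration by parts bound this function and all its derivatives by $\min(1,2/|x|)$. Hence $|\chi^{(r)}(x)|\le6^r\min(1,2/|x|)^6$. Also,
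$$\frac{1}{4(1+z^2)^2}\le\frac{w(x-z)}{w(x)}\le4(1+z^2)^2 .$$
It follows that $\omega_0$ lies between two positive multiples of $w$, and that $|\omega_0^{(r)}|\le\kappa6^r\omega_0$ for an absolute constant $\kappa\ge1$. The density $\omega(x)\propto\omega_0(x/(3\kappa))$ has the required properties.

*Step 2: half steps.* Let $\psi=\omega^{\otimes n}$, and let $v$ be $\mathbf 1_i$ or $\mathbf 1_i-\mathbf 1_j$. We construct a move $f\mapsto f\pm v/2$ that preserves $\psi$ and reads only the coordinates in the support of $v$.

Along a line $f+tv$, the joint density $\gamma(t)$ of those coordinates satisfies $|\gamma^{(r)}|\le4^r\gamma$, by (5) and the Leibniz rule. Write $\operatorname{sech}z=\sum_r\alpha_rz^{2r}$. Then $\alpha_0=1$ and $\sum_r|\alpha_r|=\sec1<2$, so
$$\lambda:=\tfrac12\sum_{r\ge0}\alpha_r4^{-2r}\gamma^{(2r)}\ \ge\ \tfrac12(2-\sec1)\gamma>0.$$
Taylor expansion and the identity $\operatorname{sech}z\cosh z=1$ give
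$$\lambda(t+\tfrac14)+\lambda(t-\tfrac14)=\gamma(t).$$
The derivative bound and the boundedness of $\gamma$ justify the expansions and make all the series absolutely convergent.

Move from $t$ to $t\pm\frac12$ with probability $\lambda(t\pm\frac14)/\gamma(t)$. The probability flow between $t$ and $t+\frac12$ equals $\lambda(t+\frac14)$ in both directions. The move therefore preserves $\psi$.

*Step 3: exchanges.* The set $V_m$ consists of the integer points of the polymatroid $mP$ and has the following exchange property (Murota 2003, Chapter 4). If $a,b\in V_m$ and $a_i>b_i$, then $a-v$ and $b+v$ both lie in $V_m$, either for $v=\mathbf 1_i$ or for some $v=\mathbf 1_i-\mathbf 1_j$ with $a_j<b_j$.

Such an exchange preserves $a+b$, and it strictly reduces $\|a-b\|_2^2$ if $a_i-b_i\ge2$. We may therefore assume $\|a-b\|_\infty\le1$.

While $a\ne b$, choose an exchange vector $v$, interchanging $a$ and $b$ if necessary, and apply Step 2. If $f$ moves by $v/2$, replace $b$ by $b+v$. Otherwise replace $a$ by $a-v$. In both cases the midpoint moves exactly as $f$ does, and the new points agree on the support of $v$. No coordinate is used twice, and the final midpoint lies in $V_m$.

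Given the earlier moves, the unread coordinates are still independent with density $\omega$. Each move returns its coordinates with the same conditional law. Backward induction, as in Step 2 of the proof of Theorem 1, shows that the final vector has law $\psi$. So $\psi$ resolves midpoints, and Lemma 1 proves (c) with $\sigma_0^2=\frac43\operatorname{Var}(\omega)$. ∎

### Proof of Proposition 1

(a) While two items have equal errors, request half a unit of each. Unbiasedness forces the procedure to produce exactly one of the two. Follow an outcome of positive probability. Each such period raises $\|E_t\|_2^2$ by $\frac12$. Either the errors become arbitrarily large, or they end as $q$ distinct multiples of $\frac12$. In the latter case their range is at least $(q-1)/2$.

(b) In each period, independently take a uniformly random Hamiltonian cycle and request the midpoint of its two perfect matchings. Unbiasedness forces the output to be one of these matchings. Hence $E_t=E_{t-1}\pm v/2$, where $v$ is their difference and $\|v\|_2^2=2d$.

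The vector $v$ lies in the space of matrices with zero row and column sums. This space has dimension $(d-1)^2$ and is irreducible under row and column permutations. So $\mathbb E\,vv^\top$ is $2d/(d-1)^2$ times the projector onto it. Since $v$ is independent of $E_{t-1}$, the numbers $m_t=\mathbb E\|E_t\|_2^2$ satisfy
$$m_t\ge m_{t-1}+\frac d2-\frac{\sqrt{2d\,m_{t-1}}}{d-1}.$$
They grow by at least $d/4$ per period until they exceed $d(d-1)^2/32\ge d^3/128$. Some fixed request sequence attains at least this average. ∎

### Proof of Theorem 3

We use the matrix rule in case (a), the face rule in case (b), and Theorem 2(a) in case (c). Define
$$F_t=\mathbb 1\{y_t\notin\mathbb Z^n\},\qquad\eta_t=\big\lceil(\|e_t\|_\infty+1-\beta)^+\big\rceil,\qquad D_t=N\sum_{u=0}^N\eta_{t-u},$$
with $\eta_t=0$ for $t<0$. Let $L_t=R_t-Z_t$ be the lag behind the plan. Let $\bar R_t$ and $\bar L_t$ equal $R_t$ and $L_t$ for $t\ge1$, and zero for $t\le0$.

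*Step 1: feasibility.* In period $t$, the vector $X_t+e_t$ increases by $y_t\ge0$. Hence
$$0\le R_{j,t}-R_{j,t-1}\le\lfloor y_{j,t}\rfloor+F_t .\tag{6}$$
By induction, the targets (3) are nonnegative and $L_t\ge0$. Releasing nothing is always material-feasible, so the material constraints hold by construction. The release is at most $y_t+a_t$. It therefore uses at most $k+2\Delta\mathbf 1+\Delta\mathbf 1$ in case (a), and at most $k$ in the other cases.

*Step 2: cost of the plan.* Condition on the exogenous path and the requests. The function $c_t$ is a sum of terms that each depend on one entry of the cumulative plan. Each term is piecewise linear with integer breakpoints, and this remains true after composition with $(\cdot-s_i)^+$. Any such function $f$ satisfies $\mathbb Ef(\lfloor z+U_i\rfloor)=f(z)$. Since $U$ is independent of the errors, (2) gives
$$\mathbb E\,c_t(\bar R)=\mathbb E\,c_t(X^e).$$
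By (1), the first inequality of the theorem follows once we show $\mathbb EL_{j,t}\le\varepsilon$ for all $j$ and $t\le T$.

For the second inequality, note that $|X^e_{i,t}-X_{i,t}|\le s_i+|e_i|$ and $s_i\le(2H-1)\beta$. Our choices below satisfy $\mathbb E|e_i|\le\beta$, so (1) applies with $w=2H\beta$.

*Step 3: materials under the plan.* The entries of $\lfloor X_t+e_t+U\rfloor-X_t$ are at most $\beta+\eta_t$ in absolute value. In particular, $L_{j,0}\le D_0$.

Fix a component $i$ and put $m=s_i+\beta$. If $A_{ij}>0$, then $s_j\ge s_i+2\beta$. Therefore
$$R_{j,t}\le(X_{j,t}-m)^++\eta_t,\qquad\bar R_{i,t-\tau_i}\ge(X_{i,t-\tau_i}-m)^+-\eta_{t-\tau_i}.$$
Nonzero entries of $A$ are at least one, $X$ is material-feasible, and $o_{i,t}\ge0$. These three facts give
$$\sum_jA_{ij}(X_{j,t}-m)^+\le\Big(\sum_jA_{ij}X_{j,t}-m\Big)^+\le o_{i,t}+(X_{i,t-\tau_i}-m)^+ .$$
Combining the last two displays yields
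$$I_{i,t}(\bar R)\ge-D_t.\tag{7}$$

*Step 4: a recursion for the lag.* If item $j$ meets its target in period $t$, then (6) gives
$$L_{j,t}\le(L_{j,t-1}+F_t-a_{j,t})^+.$$
Otherwise, call $j$ *blocked*. Some component $i$ with $A_{ij}\ge1$ then has $I_{i,t}(Z)<A_{ij}$. By (7),
$$I_{i,t}(Z)\ge-D_t-\bar L_{i,t-\tau_i}+A_{ij}L_{j,t}.$$
All these quantities are integers, so a blocked item satisfies
$$L_{j,t}\le D_t+\bar L_{i,t-\tau_i}.$$

Now trace the lag backward from $(j_1,t_1)=(j,t)$. Let $u_r\le t_r$ be the last time at which $j_r$ was blocked or had zero lag, and let $u_r=0$ if there is none. If $j_r$ was blocked at $u_r$ by a component $i$ with $u_r-\tau_i\ge1$, continue from $(j_{r+1},t_{r+1})=(i,u_r-\tau_i)$. Otherwise stop. Levels strictly decrease along the trace, so there are at most $H$ stages, and
$$L_{j,t}\le\sum_r\Big[D_{u_r}+\sum_{u_r<u\le t_r}(F_u-a_{j_r,u})\Big].\tag{8}$$

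*Step 5: cases (c) and (b).* In case (c), choose $\beta$ so that $\|e\|_\infty\le\beta-1$ on the support of $\varphi$. Then all $F_t$ and $D_t$ vanish, so $L=0$ and $J(\hat\pi)=J_\varphi(\pi)$.

For the bridge mapping, Gaussian tails and Minkowski's inequality give
$$\sup_t\mathbb ED_t^3=O(N^7\sigma^4)\exp\!\big(-(\beta-1)^2/(2\sigma^2)\big).\tag{9}$$
In case (b), the intervals in (8) are disjoint, so $\mathbb EL_{j,t}\le H(T+1)\sup_u\mathbb ED_u+T\delta$. Take $\delta=\varepsilon/(2T)$, and take $\beta$ to be a sufficiently large constant times $\sigma\sqrt{\log(NT/\varepsilon)}$, rounded up. We may assume $\ell\le n$, so (9) gives $\mathbb EL_{j,t}\le\varepsilon$.

*Step 6: case (a).* Define the nonnegative integers
$$Q_t=\max_{0\le u\le t}\Big(\sum_{u<u'\le t}F_{u'}-\Big\lfloor\frac{t-u}{2n}\Big\rfloor\Big),\qquad G_t=D_t+Q_t .$$
If $Q_t\ge w\ge1$, then for some $f\ge w$ the last $2nf$ periods contain at least $f$ non-integer outputs. The failure bound of Theorem 1 holds for every value of $e$, so any given $f$ periods all fail with probability at most $\delta^f$. Hence
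$$\Pr(Q_t\ge w)\le\sum_{f\ge w}\binom{2nf}{f}\delta^f\le\sum_{f\ge w}(6n\delta)^f .$$
For $\delta\le1/(12n)$, this gives $\sup_t\mathbb EQ_t^3=O(n\delta)$.

An interval of length $d_r=t_r-u_r$ contains at least $2\lfloor d_r/(2n)\rfloor$ catch-up periods for each item. Let $G^*$ be the largest value of $G$ at the times $u_r$ and $t_r$. Then (8) implies
$$L_{j,t}\le2HG^*-\sum_r\lfloor d_r/(2n)\rfloor .$$
If $L_{j,t}\ge1$, it follows that $G^*\ge1$ and $\sum_rd_r\le6nHG^*$. The lead times along the trace add at most $HN$ periods. All the times $u_r,t_r$ therefore lie within $7N^2G^*$ periods of $t$, and
$$L_{j,t}\le2H\sum_{u=0}^tG_u\,\mathbb 1\{t-u\le7N^2G_u\}.$$
For $u<t$, the summand is at most $G_u^3\,(7N^2/(t-u))^2$. For $u=t$, it is at most $G_t^3$. Taking expectations,
$$\mathbb EL_{j,t}\le200N^5\sup_u\mathbb EG_u^3 .$$

Take $\delta$ to be a sufficiently small constant times $\varepsilon/N^6$, so that $\sigma^2=O(\log(N/\varepsilon))$. Take $\beta$ to be a sufficiently large constant times $\sigma\sqrt{\log(N/\varepsilon)}$, rounded up. The bound on $Q$ and (9) then give $\mathbb EL_{j,t}\le\varepsilon$ for every $t$, with $\beta=O(\log(N/\varepsilon))$. ∎

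### Proof of Corollary 1

Theorem 3 gives $\inf J_\varphi\le\mathrm{OPT}^{\rm rel}(k)+2H\beta\Lambda$ and $J(\hat\pi)\le J_\varphi(\pi)+\varepsilon\Lambda$. Together these prove (a).

For (b), the map $X\mapsto c_t(X^e)$ is Lipschitz. It is differentiable unless some $X_{i,u}+e_i$ is an integer. That event has probability zero, because $e$ has a density and is independent of $X$. The chain rule and dominated convergence give the formula. In case (c), $J(\hat\pi_\theta)=J_\varphi(\pi_\theta)$ for every $\theta$, so the two gradients coincide. ∎

### Proof of Corollary 2

Given any relaxed policy, release the outputs $y_t$ of Theorem 2(c) directly. Condition on the exogenous information and the requests up to decision $t$. By (2), cumulative production $Y_{i,t}$ is an integer with mean $X_{i,t}$ and variance at most $4\sigma_0^2$. It is conditionally independent of future demand.

Let $f(z)$ be the conditional expected cost of item $i$ in period $t+\tau_i$ when its cumulative production through $t$ is $z$. The function $f$ is piecewise linear, and its slope increases by at most $\nu=(h_i+p_i)\mu_i$ at each integer. Let $\bar f$ be the piecewise linear interpolant of $z^2/2$ at the integers. Then $\nu\bar f-f$ is convex and $\bar f(z)\ge z^2/2$. Jensen's inequality gives
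$$\mathbb Ef(Y_{i,t})-f(X_{i,t})\le\nu\big(\mathbb E\bar f(Y_{i,t})-\bar f(X_{i,t})\big)\le\tfrac\nu2\operatorname{Var}(Y_{i,t})\le2\sigma_0^2\nu .$$
The costs of item $i$ in the first $\tau_i$ periods do not depend on the policy. Summing over items, averaging over periods and taking the infimum over relaxed policies completes the proof. ∎
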